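# Tracking Bayes-Adaptive POMDP Beliefs in Polylogarithmic Time and Memory under Finite-State Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent that observes the state can summarize its experience by a few counts. When the state is hidden, its belief becomes a growing mixture of count vectors. We show that this belief still has a very short description, which can be maintained online. Fix a finite Bayes-Adaptive POMDP and a horizon $N$, and let the true parameter be any point of the closed parameter space. Suppose that the agent uses at most $K$ adaptively chosen finite-state controllers, each with at most $K$ nodes. With probability $1-\epsilon$, the normalized likelihood is then uniformly within $\epsilon$ of a rational function of degree $(K\ln(N/\epsilon))^{C}$, where $C$ depends only on the model. We use this to track the belief to total variation $\epsilon$ at all times up to $N$, with memory and time per step of the same form. No mixing, observability or identifiability assumption is needed. For finite hidden Markov models of fixed size, with data from the model class, we also obtain a one-pass algorithm for near-global maximum likelihood in nearly linear time, and an almost sure $O(\ln\ln t)$ bound on the maximized log-likelihood ratio.

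# 1 Introduction

An agent that learns a partially observable system has to reason about the hidden state and the unknown parameters together. If the state is visible, Dirichlet counts record everything it has learned in $O(\ln t)$ bits [2]. Ross, Chaib-draa and Pineau [1] carried this idea over to hidden states with the Bayes-Adaptive POMDP (BAPOMDP), where the belief is a distribution over counts. They identified belief monitoring as a central difficulty and proposed three particle approximations. We ask whether anything as compact as the counts survives when the state is hidden.

For a model of fixed size, the exact belief has polynomially many components in $t$, with an exponent that grows with the model. The optimal predictor for hidden Markov models of Han, Jiang and Wu [3] has a running time of the same form. Particle methods [1, 4, 5] and projection onto one Dirichlet [6] are cheaper, but are not known to stay accurate over long histories at subpolynomial cost.

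The same difficulty is well known in sequential Monte Carlo [7]. The SMC² algorithm [8] revisits the whole history, and online EM [9] gives only a point estimate. A short window of observations predicts well on average [10], but does not give the posterior.

The closest work builds approximate sufficient statistics from polynomial approximations of the log-likelihood [11, 12]. For hidden Markov models, the smoothness this requires is available when the filter forgets its past quickly [13]. In general the filter may never forget [14]. The chain may also mix on several time scales that grow with $N$, and the posterior may concentrate near a singular set of equivalent models.

In this paper we remove all such assumptions on the model, and assume instead that the agent acts through finite-state controllers. We prove that the likelihood is close to a *rational* function of polylogarithmic degree, and we give an online algorithm that finds such a function. We know of no earlier subpolynomial bound at this level of generality, even for hidden Markov models without actions.

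## 2 Bayes-Adaptive POMDP

Let $S$, $A$ and $Z$ be finite sets of states, actions and observations, with transition probabilities $T^{sas'}$ and observation probabilities $O^{s'az}$. Each row of $T$ and $O$ is either known or is an unknown probability vector with a prescribed support. Several rows may share one unknown vector.

The unknown vectors form a parameter $\theta$ in a product of closed simplices $\Theta\subset[0,1]^d$. The prior density $p_0$ is a product of Dirichlet densities with positive integer counts. The initial state has law $b_0$. For algorithmic statements, $b_0$ and the known rows are rational.

Let $L_{i,j}(\theta)$ be the product, over $t=i+1,\dots,j$, of the matrices with entries $T^{sa_ts'}O^{s'a_tz_t}$. The belief is
$$b_t(\theta,s)\ \propto\ p_0(\theta)\,\big(b_0L_{0,t}(\theta)\big)(s).$$
This is the mixture of Dirichlet densities that the belief over counts in [1] represents.

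The data are generated by a true parameter $\theta^*\in\Theta$. It may lie on the boundary and may depend on $N$. Let $p^*_t$ be the true conditional probability of $z_t$ given $a_t$ and the earlier history. The *normalized likelihood* is
$$\ell_{i,j}(\theta)=L_{i,j}(\theta)\big/\textstyle\prod_{t=i+1}^jp^*_t .$$

A *controller* has a finite set of nodes. It draws its action from a law that depends on its node. It then draws its next node from a law that depends on the node, the action and the observation. These laws do not change with time.

**Definition 2.1.** *A policy is $K$-bounded if, up to time $N$, it runs at most $K$ controllers in succession, each with at most $K$ nodes. The decision to switch, the next controller and its starting node may depend on the whole history.*

A hidden Markov model is the case $K=1$. An agent that replans at times $1,2,4,\dots$, and each time selects a controller with polylogarithmically many nodes, has polylogarithmic $K$.

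Throughout, $N\ge2$ and $0<\epsilon\le1/2$. Constants may depend on the BAPOMDP, but never on $\theta^*$, the policy, $K$, $N$ or $\epsilon$.

## 3 The Shape of the Belief

### 3.1 Rational Approximation

A rational function $P/Q$ has *size* at most $D$ if $P$ and $Q$ have degree at most $D$, their coefficients are at most $2^D$ in absolute value, and $Q\ge1$ on $\Theta$.

**Theorem 3.1.** *There is a constant $C$, depending only on $|S|,|A|,|Z|$, with the following property. Fix $\theta^*\in\Theta$, one controller with at most $K$ nodes, any starting node and any initial state law. Put $D=(K\ln(N/\epsilon))^C$. There is a cover of $\Theta$ by at most $D$ sets, independent of the data, such that with probability at least $1-\epsilon$, every entry $f$ of every $\ell_{0,t}$ with $t\le N$ satisfies:*

*(a) $f(\theta)\le2f(\theta')+\epsilon$ whenever $\theta$ and $\theta'$ lie in a common set of the cover;*

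*(b) $f$ is uniformly within $\epsilon$ of a rational function of size at most $D$.*

*Proof.* See the appendix. The argument is an induction on an approximate rank. □

**Theorem 3.2.** *For every $\theta^*\in\Theta$ and every $K$-bounded policy, with probability at least $1-\epsilon$, every entry of every $\ell_{i,j}$ with $0\le i<j\le N$ is uniformly within $\epsilon$ of a rational function of size $(K\ln(N/\epsilon))^{O(1)}$.*

*Proof.* See the appendix. We apply Theorem 3.1 between switches. □

### 3.2 Outline of the Argument

We cut the history into blocks, each ending when the approximate rank of its likelihood matrix drops. These blocks are grouped into longer blocks of lower rank, and so on. There are only $2|S|$ rounds of grouping, whatever the time scales of the model.

While the rank stays equal to $r$, the hidden paths follow $r$ separate tracks and rarely switch between them. Each track forgets its past quickly. Its log-likelihood is therefore close to a sum of local terms, and so to a low-degree polynomial.

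These polynomials can be very steep, and different parts of the history could in principle peak at many different places. Finite-state control prevents this. The expected local loss of a track against the true model is one of only a few fixed functions of $\theta$. Where all these functions are constant up to a fixed factor, a track is either negligible or has a log-likelihood that varies little.

Tracks are a quantitative form of the jets in the decomposition-separation theorem for inhomogeneous Markov chains [15]. The bounded-depth induction is in the spirit of factorization forests [16] and of work on the coin problem for branching programs [17].

## 4 Approximate Belief Monitoring

We use the merging scheme of Bentley and Saxe [18]. The tracker stores one matrix of rational functions for each interval in the binary decomposition of the elapsed time. It needs the bounds $K$ and $N$, but does not need $\theta^*$ or the controllers.

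For a matrix function $F$, let $\|F\|$ be the maximum over $\Theta$ of the sum of the absolute values of its entries.

> **function** Update$(a,z)$
> Form the matrix with entries $T^{sas'}O^{s'az}$, as a function of $\theta$.
> Scale it to norm approximately 1, and push it on the stack with level 0.
> **while** the top two matrices have the same level $k$ **do**
> &emsp;Pop them, multiply them in time order, and scale the product $F$ to norm approximately 1.
> &emsp;Fit each entry of $F$, within tolerance $\tau_k$, by a rational function of size at most $D$.
> &emsp;Push the result with level $k+1$.
> **end while**

**Algorithm 4.1:** Rational Belief Update. The values of $D$ and $\tau_k$ are set in the appendix.

If the stack holds $R_1,\dots,R_n$ in time order, the reported belief is
$$\hat b_t(\theta,s)\ \propto\ p_0(\theta)\max\{0,(b_0R_1(\theta)\cdots R_n(\theta))(s)\}.$$

**Theorem 4.1.** *Algorithm 4.1 can be implemented deterministically with $(K\ln(N/\epsilon))^{O(1)}$ bits of memory and bit operations per step. For every $\theta^*\in\Theta$ and every $K$-bounded policy, with probability at least $1-\epsilon$,*
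$$\|\hat b_t-b_t\|_{TV}\le\epsilon\quad\text{for all }t\le N.$$

*Proof.* See the appendix. Each fit is a convex feasibility problem. □

In particular, if rewards lie in $[-1,1]$ and the discount factor is $\gamma$, every plan has the same value under $\hat b_t$ and $b_t$ up to $2\epsilon/(1-\gamma)$. The representation can also be queried efficiently.

**Corollary 4.1.** *On the success event of Theorem 4.1, and at any time $t\le N$, each of the following costs $(K\ln(N/\epsilon))^{O(1)}$.*

*(a) Finding a parameter whose likelihood is at least $1-\epsilon$ times the global maximum. The cost is in bit operations.*

*(b) Drawing $(\theta,s)$ from a law within $2\epsilon$ of $b_t$. The cost is the expected number of real arithmetic operations, univariate root extractions and uniform draws.*

## 5 Consequences for Hidden Markov Models

Take $K=1$ and let the data come from any model in a class of fixed size. With high probability, posterior sampling and near-global likelihood maximization then need one pass, polylogarithmic memory and total time $N\,\mathrm{polylog}(N/\epsilon)$.

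Theorem 3.1(a) also limits how much a model with extra states can overfit.

**Corollary 5.1.** *Let the data come from any hidden Markov model with at most $w$ states and a finite alphabet $Z$. Taking the supremum over all $w$-state models and initial laws, almost surely*
$$\limsup_{t\to\infty}\ \frac1{\ln\ln t}\,\ln\frac{\sup\Pr(z_1,\dots,z_t)}{\Pr^*(z_1,\dots,z_t)}\le C(w,|Z|).$$

Hence BIC, with a fixed upper bound on the number of states, almost surely selects too many states only finitely often. The consistency proofs that we know for this setting use heavier penalties [19]. An iterated-logarithm bound was previously known for independent mixtures [20].

## 6 Conclusion

Under finite-state control, hiding the state raises the memory sufficient for Bayesian learning only from logarithmic to polylogarithmic. This holds for every finite, correctly specified model.

The result has three limits. The exponent produced by the proof grows quickly with the model size, so the algorithm is not practical as it stands. The horizon must be known in advance. Finally, a policy that replans at every step, such as the lookahead search of [1], need not be $K$-bounded for small $K$, and we make no claim about it.

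## Appendix: Theorems and Proofs

We begin with four general lemmas. We then build the hierarchy of blocks and prove the theorems in order.

For a nonnegative vector or matrix, $|\cdot|$ is the sum of its entries. Put $\Lambda=\Lambda_0+\ln(KN/\epsilon)$, where the constant $\Lambda_0$ is chosen last and large. A number is *tame* if it is at most $(K\Lambda)^{O(1)}$. A polynomial is tame if its degree and the logarithm of its largest absolute coefficient are tame. All such bounds are fixed before the data are drawn.

A *cell* is a set $\{\theta\in\Theta:|f(\theta)|\le1\text{ for all }f\in\mathcal F\}$, where $\mathcal F$ is a list of tamely many tame polynomials. Its *inner part* is defined by $|f|\le1/2$. A subcell is obtained by extending the list.

We use two facts from real algebraic geometry [21]:

- Any $n$ polynomials of degree at most $D$ in $d$ variables realize $O(nD)^d$ sign vectors.
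- With a fixed number of variables, quantifier elimination and finding a point of a semialgebraic set take polynomial time.

### General lemmas

**Lemma A.1.** *Under any policy, with probability at least $1-\epsilon$, we have $|\ell_{i,j}(\theta)|\le(N/\epsilon)^{O(1)}$ for all $i\le j\le N$ and $\theta\in\Theta$. Also $|\ell_{i,j}(\theta^*)|\ge1$.*

*Proof.* For fixed $\theta$, each row sum has expectation at most 1. Rounding probabilities up and renormalizing gives a set of $N^{O(1)}$ parameters with the following property: for every $\theta$ it contains a $\theta'$ such that each probability under $\theta$ is at most $1+1/N$ times its value under $\theta'$. Then $\ell_{i,j}(\theta)\le e^2\ell_{i,j}(\theta')$. Apply Markov's inequality and a union bound.

At $\theta^*$, the row sums average to 1 under the true conditional law of the state at time $i$. □

**Lemma A.2.** *Let $\varphi_i$ be functions on a set $U\subset\Theta$ with $|\varphi_i|\le1/4$, each within $\zeta$ of a tame polynomial, where $e^{-O(\Lambda)}\le\zeta\le1/20$. Then any convex combination of the $e^{\varphi_i}$ is within $3\zeta$ of a tame polynomial on $U$, and so is its logarithm.*

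*Proof.* Substitute the polynomials into Taylor expansions of $e^x$ and $\ln(1+x)$ of order $O(\Lambda)$. Averaging does not increase degrees or coefficient bounds. □

**Lemma A.3.** *Let $U$ be a cell, and let $D$ and $1/\eta$ be tame. There are tamely many subcells, whose inner parts cover that of $U$, with the following property. Every polynomial of degree at most $D$, with coefficients bounded by $2^D$ and absolute value at most 1 on $U$, varies by at most $\eta$ on each subcell.*

*Proof.* These polynomials form a symmetric convex body in a space of tame dimension $n$. Choose members $f_1,\dots,f_n$ with maximal determinant. By Cramer's rule, every member is a combination of them with coefficients in $[-1,1]$.

Put $q=\lceil2n/\eta\rceil$. For each $\theta$ in the inner part of $U$, let $k_i=\lfloor qf_i(\theta)+1/2\rfloor$, and add the polynomials $qf_i-k_i$ to the list. Each $f_i$ varies by at most $2/q$ on this subcell. The bound on sign vectors shows that only tamely many vectors $(k_i)$ occur. □

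We next define the approximate rank. Let $m=2|S|$, let $B\ge0$ be an $m\times m$ matrix, and let $g\ge0$ be a row vector. A column $s'$ is *live* if $(gB)(s')>0$, and its *law* is
$$s\mapsto g(s)B(s,s')/(gB)(s').$$
The *overlap* of two measures is the sum of their pointwise minima. Let $\mathrm{rank}_\kappa(B)$ be the largest $r$ such that, for some $g$, there are $r$ live columns with pairwise overlaps below $\kappa$. If $B'$ is entrywise within a factor $4/3$ of $B$, then
$$\mathrm{rank}_{\kappa/2}(B')\le\mathrm{rank}_\kappa(B).\tag{1}$$

Given $\lambda$ with $\Lambda\le\lambda=O(\Lambda)$, we *trim* a nonzero matrix as follows. Measure entries relative to the largest one. Take the first $\lambda'=(8m)^l\lambda$, $l\ge0$, for which no entry lies in $[e^{-8m\lambda'},e^{-\lambda'})$. This has $l\le m^2$. Set the entries below $e^{-\lambda'}$ to zero. Trimming leaves the zero matrix unchanged.

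**Lemma A.4.** *Let $\kappa$ be a constant and suppose that $\mathrm{rank}_\kappa(\mathrm{trim}\,B)\ge r\ge1$. Then there are a vector $g$ whose entries are powers of two in $[e^{-O(\Lambda)},1]$, a partition $C_1,\dots,C_r$ of the rows, and $r$ live columns of $B$, such that the law of the $c$-th column has mass at most $4m\kappa$ outside $C_c$.*

*Proof.* By continuity, there is a witness $g>0$ for $\mathrm{trim}\,B$. Sort the rows by $g$, and break them into groups wherever consecutive values differ by a factor above $e^{2\lambda'}$. Rescale the groups so that each such factor becomes $e^{2\lambda'}$ and $\max g=1$.

Before and after this change, each column law has all but $me^{-\lambda'}$ of its mass on the highest group that meets its support. Its conditional law on that group is unchanged.

Now $\min g\ge e^{-2m\lambda'}$, so restoring the trimmed entries adds relative mass at most $me^{-\lambda'}$. The overlaps are therefore below $2\kappa$. Rounding $g$ down to powers of two at most doubles them. Finally, assign each row to a column whose law is largest there. □

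### The hierarchy

Fix the setting of Theorem 3.1. A *symbol* records the node, action, observation and next node of one step. A *word* is a sequence of symbols whose nodes match. We let the process continue beyond time $N$.

To a word $y$ attach the $m\times m$ matrix
$$M_y(\theta)=(\text{probability of the controller's choices in }y)\cdot\big(L_y(\theta)\oplus L_y(\theta^*)\big).$$
We call the second summand the *true part*. Summed over a prefix-free set of words starting at one node, each row sum of $M_y$ totals at most 1.

For a word that occurs in the history, a bar denotes division by its true probability given the earlier symbols. Thus $\bar M=\ell(\theta)\oplus\ell(\theta^*)$. By Lemma A.1 there is a constant $\alpha$ such that, with probability $1-e^{-\Lambda}$,
$$|\bar M_y(\theta)|\le e^{\alpha\Lambda}\quad\text{for all }\theta\text{ and all subwords }y\text{ of the first }N\text{ symbols}.\tag{2}$$
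Define
$$\eta_r=\Lambda^{-3r-1},\qquad\zeta_r=e^{-(\alpha+2+(2\alpha+2)r)\Lambda},\qquad\kappa_m=\tfrac14,\qquad\kappa_{r-1}=\frac{(\kappa_r/2)^6}{4m}.$$

In the first summand we move $\theta$ a fraction $\zeta_0e^{-\alpha\Lambda}/(8N^2)$ of the way to the center of $\Theta$. The entries are polynomials of degree at most $2N$. By (2) and Markov's inequality for derivatives of polynomials, each normalized entry changes by at most $\zeta_0$. From now on $M$ denotes the modified matrix. Its unknown probabilities are affine in $\theta$ and at least $e^{-O(\Lambda)}$.

**Lemma A.5.** *For each $r=m,\dots,0$ there are tamely many cells whose inner parts cover $\Theta$. Each cell $U$ comes with:*

- *a point $\theta_U\in U$;*
- *a set of words of length at most $N$, called blocks, such that every infinite word begins with exactly one block;*
- *a matrix $B_y(\theta)$ for each nonempty prefix $y$ of a block.*

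*These objects do not depend on the data, and satisfy the following.*

*(L1) Each entry of $B_y$ is the sum of a fixed subset of the path weights that make up the same entry of $M_y$.*

*(L2) For each nonzero entry, $\ln(B_y(\theta)/B_y(\theta_U))$ is at most $\eta_r$ in absolute value on $U$, and is within $\zeta_r$ of a tame polynomial there.*

*(L3) Every block $y$ shorter than $N$ has $\mathrm{rank}_{\kappa_r}(B_y(\theta_U))\le r$.*

*(L4) With probability $1-O(e^{-\Lambda})$, the following holds for every $U$. Parse the history into blocks. Then $|\bar M_y-\bar B_y|\le\zeta_r$ on $U$, for every prefix $y$ of one of these blocks that ends by time $N$.*

For $r=m$, take single symbols as blocks and put $B_y=M_y$. Let each cell confine every unknown probability to within a factor $1\pm\eta_m/8$ of a value on a geometric grid. Tamely many cells suffice, and Taylor expansion gives (L2).

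For the induction, fix a cell $U$ at level $r\ge1$. We construct the next level inside it. Lemmas A.6 and A.7 will then let us verify (L4).

**Predictors.** Let $\beta$ and $w$ be large constants, to be fixed below, and put $W=\lceil w\Lambda\rceil$. A *window* is a concatenation $y$ of $W$ blocks, and $X_y$ is the product of their matrices.

Let $\mathcal V$ be the set of row vectors whose entries are zero or powers of two in $[e^{-(\beta+3\alpha+2)\Lambda},1]$. For $v\in\mathcal V$, define a prediction of the next window $y'$ by
$$Q^{\theta,v}(y'\mid y)=|vX_y(\theta)X_{y'}(\theta)|\,/\,|vX_y(\theta)|,$$
with value zero if the denominator vanishes. By (L1), this is a subprobability. By (L2), its support is the same throughout $U$, and its values change by a factor $e^{O(W\eta_r)}\le2$. If $v$ is supported on the true part, it does not depend on $\theta$, and we write $Q^v$.

For subprobabilities put $h(Q,Q')=1-\sum\sqrt{QQ'}$. This is a squared Hellinger distance once each measure is given its own extra point carrying its missing mass. Hence $\sqrt h$ satisfies the triangle inequality.

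Let $x$ be a pair of a hidden state and a node. Let $v,v^*\in\mathcal V$, with $v^*$ supported on the true part. Define
$$\Delta_{x,v,v^*}(\theta)=\mathbb E_x\,h\big(Q^{v^*}(\cdot\mid y),\,Q^{\theta,v}(\cdot\mid y)\big),$$
where $y$ is the first window of the true process started at $x$. There are only $K\Lambda^{O(1)}$ such functions.

**New cells.** Each $1-\Delta$ is a nonnegative combination, of total weight at most 1, of the functions $(Q^{\theta,v}/Q^{\theta_U,v})^{1/2}$. Two applications of Lemma A.2 give a tame polynomial $p$ with $\Delta+1/N\le p\le\Delta+3/N$ on $U$.

For each $\theta$ in the inner part of $U$, and each such $p$, choose $l$ with $2^l\le p(\theta)<2^{l+1}$. Add $2^{-l}p-3/2$ to the list. By the bound on sign vectors, this gives tamely many subcells $U''$. On each of them, every $\Delta$ satisfies
$$\Delta(\theta')\le5\Delta(\theta)+15/N\qquad(\theta,\theta'\in U'').\tag{3}$$

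Now subdivide each $U''$ by Lemma A.3, with $\eta=\eta_r/(2\Lambda^3)$. Take $D$ large enough to cover sums of $O(N)$ of the polynomials that Lemma A.2 gives for products of at most $2W$ block matrices, plus a constant of size $O(N)$. The resulting cells $U'$ are those of level $r-1$. Choose any $\theta_{U'}\in U'$.

**New blocks.** Parse a word as $y=y_1\cdots y_n$ into old blocks, the last possibly incomplete. Put $\Pi_y=B_{y_1}\cdots B_{y_n}$, and trim with $\lambda=\ln(1/\zeta_r)$. A new block ends at the first old block boundary at which
$$\mathrm{rank}_{\kappa_{r-1}}\big(\mathrm{trim}\,\Pi_y(\theta_{U'})\big)\le r-1,$$
or at length $N$ if that comes first.

The new matrix of $y$ is $\Pi_y(\theta)$, with the entries trimmed at $\theta_{U'}$ set to zero. If this matrix violates (L2) at level $r-1$, for the tame bound obtained below, replace it by zero. Then (L1)–(L3) hold by construction.

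### Tracks

Fix $U'$ and write $\theta_1=\theta_{U'}$. Let $y=y_1\cdots y_n$ be a prefix of a new block that occurs by time $N$. We work on the event where (2) and the old (L4) hold, and omit bars from matrices of words that occur. Since $0\le B\le M$, telescoping gives
$$|M_y-\Pi_y|\le Ne^{2\alpha\Lambda}\zeta_r\quad\text{on }U.\tag{4}$$
In particular, the true part of $\Pi_y$ has total weight at least $1/2$.

Group $y_1,\dots,y_{n-1}$ into as many windows as possible. The remaining blocks of $y$, at most $W$ of them, form the *tail*. Suppose for now that there is at least one window.

The new block did not end at $y_{n-1}$, so Lemma A.4 applies to $\Pi_{y_1\cdots y_{n-1}}(\theta_1)$. It gives a vector $g_0$ and a partition $C_1,\dots,C_r$. Put $g_j=g_{j-1}B_{y_j}(\theta_1)$, and call $s$ live at time $j$ if $g_j(s)>0$. The *backward chain* moves from $s'$ at time $j$ to $s$ at time $j-1$ with probability
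$$H_j(s',s)=g_{j-1}(s)\,B_{y_j}(\theta_1)(s,s')\,/\,g_j(s').$$

Let $\delta^c_j(s)$ be the probability that this chain, started from $s$ at time $j$, is outside $C_c$ at time 0. Put $\kappa=\kappa_r/2$. *Track* $c$ consists of the live states with $\delta_j^c\le\kappa^2$. Its *core* consists of those with $\delta_j^c\le\kappa^4$. Different tracks are disjoint. A step is *regular* if both of its ends lie in one track.

Given $g_0$ and the partition, the tracks at time $j$ depend only on the first $j$ blocks.

For a fixed track we use the following notation:

- $X_k$ is the matrix of window $k$.
- $\tilde X_k$ is its restriction to paths that lie in the track at every block boundary of the window, including both ends.
- $v_k$ is the restriction of $g_{kW}$ to the track, normalized to sum to 1.

Put $\rho=(1-\kappa^4/256)^{\lfloor W/2\rfloor}$.

**Lemma A.6.** *(i) From any live state at a time at most $n-1$, the backward chain makes more than $W$ irregular steps with probability at most $\rho$.*

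*(ii) For $\theta\in U$, the normalization of $v_{k-1}\tilde X_k(\theta)$ is entrywise within a constant factor of $v_k$. For every $\phi\ge0$, with $\phi v$ denoting the entrywise product, the ratio*
$$\big((\phi v_{k-1})\tilde X_k(\theta)\big)(s')\,\big/\,\big(v_{k-1}\tilde X_k(\theta)\big)(s')$$
*varies by at most $\rho\max\phi$ as $s'$ ranges over the track.*

*Proof.* The quantity $\delta^c$ is a martingale along the backward chain. By Lemma A.4, some state at time $n-1$ has $\delta^c\le\kappa^6$. So there is such a state $\sigma^c_j$ at every earlier time $j$.

Consider the rows of $H_j$. Rows from different tracks overlap by at most $2\kappa^2<\kappa$, because running the chain further can only increase overlap. By (L3) and (1), among any $r+1$ rows two overlap by at least $\kappa$. Adjoining suitable states $\sigma_j^c$ gives two conclusions for $j\ge1$:

- every live state overlaps some $\sigma_j^c$ by at least $\kappa$;
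- any two states of one track overlap by at least $\kappa$.

The state $\sigma_j^c$ steps outside the core with probability at most $\kappa^2$. So every live state steps into some core with probability at least $\kappa/2$. A state of track $c$ steps into core $c$ with at least that probability. From the core, the maximal inequality shows that the chain never leaves the track with probability at least $1-\kappa^2$.

Thus, from any live state, all steps after the first are regular with probability at least $\kappa/4$. Restarting after every second irregular step proves (i).

For (ii), let $\tilde H_j$ be the restriction of $H_j$ to the track. Two core states overlap inside the track by at least $\kappa-\kappa^2$. Hence any two rows of $\tilde H_j\tilde H_{j-1}$ overlap by at least $\kappa^3/8$.

Define $\tilde H_j^\theta$ by using $B_{y_j}(\theta)$ in the numerator, keeping the vectors $g_j$. Let $e_j(s')$ be the total $\tilde H^\theta$-weight of the paths from $s'$ back to the start of the window. At $\theta_1$ this is a probability of staying in the track, so it lies in $[\kappa/4,1]$. By (L2) it lies in $[\kappa/8,2]$ throughout $U$. This proves the first assertion.

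The kernels $\tilde H^\theta_j(s',s)e_{j-1}(s)/e_j(s')$ are stochastic. The product of two consecutive ones has row overlaps at least $\kappa^4/256$. The ratio in (ii) is the product of all $W$ kernels applied to $\phi$, which proves the second assertion. □

A *run* consists of a track and a range of windows $i+1,\dots,j$. Define
$$\mu_{i,j}(\theta)=|v_i\tilde X_{i+1}\cdots\tilde X_j|,\qquad u_k=\frac{v_i\tilde X_{i+1}\cdots\tilde X_k}{\mu_{i,k}},\qquad\pi_i(s)=\frac{v_i(s)(\tilde X_{i+1}\mathbf 1)(s)}{\mu_{i,i+1}}.$$

By Lemma A.6(ii) and induction, $u_k$ is within a constant factor of $v_k$. Moreover, if $k>i$ and $v$ is within a constant factor of $v_{k-1}$, then the normalization of $v\tilde X_k$ equals $u_k$ up to a factor $1+O(\rho)$. For such $v$, and throughout $U$, we obtain
$$\frac{\mu_{i,k+1}}{\mu_{i,k}}=(1+O(\rho))\,\frac{|v\tilde X_k\tilde X_{k+1}|}{|v\tilde X_k|}\qquad(i<k<j),\tag{5}$$
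$$\mu_{i,j}\le O(1)\,\mu_{i,i'}\,\mu_{i',j'}\,\mu_{j',j}\qquad(i\le i'\le j'\le j),\tag{6}$$
$$v_i(s)\,(\tilde X_{i+1}\cdots\tilde X_j)(s,s')=(\pi_i(s)\pm\rho)\,\mu_{i,j}\,u_j(s').\tag{7}$$
For (7), take $\phi$ to be the indicator of $s$ in the first window. The resulting two-sided inequality is preserved by the later nonnegative matrices.

Call a run *heavy at $\theta$* if $\mu_{i,j}(\theta)\ge e^{-\beta\Lambda}$. Call it *flat* if $\ln\mu_{i,j}$ varies by at most $\eta_r$ on $U'$.

A *path* is a sequence of states at the block boundaries of $y$. Each path divides into maximal runs, irregular windows (those containing an irregular step), and the tail.

At $\theta_1$, the total weight of the paths reaching $s$ at time $iW$ is at most $g_{iW}(s)/\min g_0$. On a track this is at most $e^{O(\Lambda)}v_i(s)$. By (2) and Lemma A.6(i), the paths with more than $W$ irregular windows, or with a maximal run that is not heavy at $\theta_1$, have total weight at most $e^{O(\Lambda)}(\rho+e^{-\beta\Lambda})$. The implied constant does not depend on $\beta$ or $w$, so we can make this smaller than $1/2$. By (4):

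> (∗) Some path in the true part has at most $W$ irregular windows, and all its maximal runs are heavy at $\theta_1$.

Two states of one track overlap at every positive time, so they lie in the same summand. Hence the vectors $v_k$, $k\ge1$, of the runs in (∗) are supported on the true part.

**Lemma A.7.** *Outside a further event of probability $O(e^{-\Lambda})$, for all $U'$ and $y$, every run that is heavy at some point of $U'$ is flat.*

*Proof.* We will use several nonnegative supermartingales that start at 1. Each is specified by a cell, the index of the old block where $y$ starts, the vector $g_0$, the partition, at most two tracks, a starting window, and at most two parameters.

For each fixed choice, the definitions above are nonanticipating. They make sense whether or not the new block has ended, if we read an undefined normalized vector as zero. There are $e^{O(\Lambda)}$ discrete choices.

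Restrict the parameters to a net of $U$ in which the unknown probabilities are matched within a factor $\exp(e^{-7\Lambda})$. This net has $e^{O(\Lambda)}$ points. All predictors and normalized weights below are ratios of sums of path weights, so passing to the net changes each sum below by $O(1)$. By the maximal inequality and a union bound, we may assume that all these supermartingales stay below $e^{O(\Lambda)}$ over the windows considered.

Let the run $(i,j)$ be heavy at $\theta\in U'$. Sums are over $i<k<j$.

*Step 1: a heavy run loses little weight by staying in its track.* By (2) and (6), every subrun has $\mu(\theta)\ge\Omega(e^{-(\beta+2\alpha)\Lambda})$. Consider the nonnegative losses
$$\ln\frac{|u_{k-1}X_k|}{|u_{k-1}\tilde X_k|}\qquad\text{and}\qquad\ln\frac{|u_{k-1}X_kX_{k+1}|}{|u_{k-1}\tilde X_k\tilde X_{k+1}|}.$$

For the first loss, the product of the numerators over $k$ is a supermartingale. The product of the denominators is, up to a constant factor, the value of $\mu$ on a subrun. The same holds for the second loss when $k$ ranges over one parity class. So both losses sum to $O(\Lambda)$.

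Each loss is $\ln(1+x)$, where $x$ is the weight of the paths that leave the track divided by the weight of those that stay. Replace $\theta$ by any $\theta'\in U$, and $u_{k-1}$ by any vector within a constant factor of it. Then $x$ changes by at most a constant factor. Since $\ln(1+Cx)\le C\ln(1+x)$ for $C\ge1$, the sums remain $O(\Lambda)$.

*Step 2: a heavy run is described by the predictors.* Round the entries of $v_{k-1}$ down to powers of two. Then delete those below $e^{-(\beta+3\alpha+2)\Lambda}$, obtaining $\hat v_{k-1}\in\mathcal V$.

Let $Q_k^{\theta'}$ be the prediction of window $k+1$ made by $Q^{\theta',\hat v_{k-1}}$ from window $k$. Let $P_k$ be the true law of window $k+1$ given the earlier symbols. Let $q_k(\theta')$ be the value of $Q_k^{\theta'}/P_k$ at the window that occurs.

By (2) and the lower bound on subruns, the deletion changes $q_k$ by a factor $1+O(1/N)$. Also $|\ln\mu_{i,i+1}|=O(\Lambda)$ on $U$. Step 1 and (5) therefore give
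$$\ln\mu_{i,j}(\theta')=\sum_k\ln q_k(\theta')+O(\Lambda)\qquad\text{for all }\theta'\in U.\tag{8}$$

The product of the factors $\sqrt{q_k(\theta)}\,e^{h(P_k,Q_k^\theta)}$ is a supermartingale. Since the run is heavy at $\theta$, (8) gives
$$\sum_kh(P_k,Q^\theta_k)=O(\Lambda).\tag{9}$$

*Step 3: transfer to every $\theta'$ in the cell $U''$ from which $U'$ was made.* Apply (9) to the runs in (∗), and call their predictors $Q_k^*$. After removing $O(W)$ indices, including $k=1$, the remaining indices form at most $W+1$ intervals. On these intervals $Q^*_k$ is defined and does not depend on the parameter. Summing over them, we have $\sum h(P_k,Q_k^*)=O(\Lambda^2)$. The triangle inequality then gives $\sum h(Q_k^*,Q_k^\theta)=O(\Lambda^2)$.

Condition on everything up to the end of window $k-1$, including the hidden states. By the strong Markov property, the conditional mean of $h(Q_k^*,Q_k^\theta)$ is $\Delta_k(\theta)$, where $\Delta_k$ is one of the functions $\Delta_{x,v,v^*}$. The function $\Delta_k$ is the same for $\theta$ and $\theta'$. This is where finite-state control is used.

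If $\xi\in[0,1]$ has mean $\Delta$, then $\mathbb Ee^{\xi}\le e^{2\Delta}$ and $\mathbb Ee^{-\xi}\le e^{-\Delta/2}$. So on each interval, the realized sum and the sum of conditional means bound each other up to a factor 2 and an additive $O(\Lambda)$.

Hence $\sum\Delta_k(\theta)=O(\Lambda^2)$. By (3), $\sum\Delta_k(\theta')=O(\Lambda^2)$, and so $\sum h(Q_k^*,Q_k^{\theta'})=O(\Lambda^2)$. Use the triangle inequality again and restore the removed indices. This gives
$$\sum_kh(P_k,Q_k^{\theta'})=O(\Lambda^2)\qquad\text{for all }\theta'\in U''.\tag{10}$$

*Step 4: the run is flat.* Let $Q,Q'$ be subprobabilities within a factor 2 of each other, and let $P$ be a probability. Put $R=Q'/Q-1$ on their support and $R=0$ elsewhere. Then
$$\mathbb E_PR=\sum(P-Q)R+|Q'|-|Q|\le2\sum(\sqrt P-\sqrt Q)^2+\sum QR^2+1-|Q|.$$
We have $2h(P,Q)=\sum(\sqrt P-\sqrt Q)^2+1-|Q|$ and $QR^2\le6(\sqrt{Q'}-\sqrt Q)^2$. It follows that
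$$\mathbb E_PR\le30\big(h(P,Q)+h(P,Q')\big).$$

The corresponding supermartingales, together with (10), bound $\sum_k\ln(q_k(\theta')/q_k(\theta))$ and its negative by $O(\Lambda^2)$. By (8), $\ln\mu_{i,j}$ varies by $O(\Lambda^2)$ on $U''$.

By (5), taken with $v=v_{k-1}$, and Lemma A.2, the function $\ln\mu_{i,j}-\ln\mu_{i,j}(\theta)$ is within $O(N\zeta_r+N\rho)$ of a tame polynomial. This polynomial is bounded by $\Lambda^3$ on $U''$. By the choice of $U'$, it varies by at most $\eta_r/2$ there. The approximation error is below $\eta_r/4$ when $w$ is large, so the run is flat. □

**End of the proof of Lemma A.5.** The *skeleton* of a path records its maximal runs with their end states, and all its states in the irregular windows and the tail. The total weight of the paths with a given skeleton is a product of block entries and run entries. If there are no windows, a skeleton is simply a path.

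Call a skeleton *admissible* if it has at most $W$ irregular windows, and each of its runs is flat and starts at a state with $\pi_i(s)>\sqrt\rho$ at $\theta_1$. Let $G(\theta)$ be the part of $\Pi_y(\theta)$ that comes from admissible skeletons.

By (L2) and (7), the log weight of an admissible skeleton varies by $O(W^2\eta_r)$ on $U'$. By (5), (7) and Lemma A.2, its change from $\theta_1$ is within $O(N\zeta_r+N\sqrt\rho)$ of a tame polynomial. Take $w$ large enough that $N\sqrt\rho\le\zeta_r$. Summing over skeletons by Lemma A.2, we find that $G$ satisfies (L2) with $\eta_{r-1}/2$ and $\zeta_{r-1}/2$.

Classify each remaining path by its earliest violation. The weight at $\theta\in U'$ of the portion before that violation is at most twice its weight at $\theta_1$, skeleton by skeleton. The portion after it is bounded by (2). Up to factors $e^{O(\Lambda)}$, the three kinds of violation contribute as follows.

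- A run that is not flat contributes $\mu_{i,j}(\theta)<e^{-\beta\Lambda}$, by Lemma A.7.
- A run with small $\pi_i(s)$ contributes $O(\sqrt\rho)$, by (7).
- A $(W+1)$-st irregular window contributes $\rho$, by Lemma A.6(i).

Summing over positions gives
$$|\Pi_y-G|\le e^{O(\Lambda)}\big(e^{-\beta\Lambda}+\sqrt\rho\big)\quad\text{on }U',$$
with an implied constant independent of $\beta$ and $w$.

By (4), every entry that survives trimming is at least $e^{-O(\Lambda)}$ at $\theta_1$, again independently of $\beta$ and $w$. Fix $\beta$ and $w$ so large that the last display is at most $\zeta_r$, and also at most $\zeta_r$ times this lower bound. The surviving entries of $\Pi_y$ then satisfy (L2) at level $r-1$. So the new matrix was not replaced by zero.

A trimmed entry is at most $\zeta_re^{\alpha\Lambda}$ at $\theta_1$. Comparison with $G$ shows that it is at most $3\zeta_re^{\alpha\Lambda}$ throughout $U'$. Together with (4), this proves (L4) at level $r-1$. □

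### Proofs of the theorems

**Proof of Theorem 3.1.** Use the cells of level 0, on the event (L4). A block ending before time $N$ would have $B_y(\theta_U)=0$ by (L3). This contradicts (L4), since $|\bar M_y|\ge1$. So each history of length $t\le N$ is a prefix of one block.

On each cell, an entry $f$ of $\ell_{0,t}$ is therefore within $2\zeta_0$ of the corresponding entry of $\bar B_y$. Property (L2) gives (a).

For (b), we first approximate $f$ on each cell $U$ by a function $R_U$. If the entry of $\bar B_y$ is below $\zeta_0$ at $\theta_U$, put $R_U=0$. Otherwise its logarithm is within $\zeta_0$ of a tame polynomial $p$, and $p\le c:=\alpha\Lambda+1$ on $U$.

Let $E_n$ be the Taylor polynomial of $e^x$ of even order $n$. For $x\ge0$ we have
$$0\le1/E_n(x)-e^{-x}\le2^{-n}.$$
This bound is from [22]. It follows by comparing the coefficients of $e^x-E_n(x)$ and $2^{-n}e^xE_n(x)$. Also $E_n\ge1/n!$ on the real line, because at its minimum $E_{n-1}(x)=0$, which forces $x\le-1$ and $E_n(x)=x^n/n!$.

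Put $R_U=e^c/E_n(c-p)$, with $n$ a large multiple of $\Lambda$ rounded to an even integer. Then $R_U$ is within $\epsilon/2$ of $f$ on $U$, and is at most $e^cn!$ everywhere.

To join the pieces, let $\mathcal F_U$ be the list that defines $U$, and put
$$\omega_U=\Big(1+\sum_{q\in\mathcal F_U}(2q^2)^{n'}\Big)^{-1},\qquad R=\frac{\sum_U\omega_UR_U}{\sum_U\omega_U}.$$
For a large tame $n'$, we have $\omega_U\ge1/2$ on the inner part of $U$, and $\omega_U\le2^{-n'}$ outside $U$. The inner parts cover $\Theta$, so $|R-f|\le\epsilon$.

Multiply the numerator and denominator of $R$ by 2, by every $1/\omega_U$, and by every $n!E_n(c-p)$. This writes $R$ as a quotient of tame polynomials with denominator at least 1. □

**Proof of Theorem 3.2.** By Lemma A.1, with probability $1-\epsilon/2$ all norms $\|\ell_{i,j}\|$ are at most some $\Gamma=(N/\epsilon)^{O(1)}$.

At each starting time, condition on the past and imagine that the controller then in force runs forever. This process agrees with the real one until the next switch. Apply Theorem 3.1 to it with accuracy
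$$\epsilon'=\epsilon\big/\big(2NK|S|^2(2\Gamma)^K\big),$$
and take a union bound over starting times.

Each $\ell_{i,j}$ is a product of at most $K$ matrices covered by these applications. The product of their approximations has error at most $K|S|^2(2\Gamma)^K\epsilon'\le\epsilon$. Over a common denominator, it has the stated size. □

**Proof of Theorem 4.1.** Let $\Gamma=(N/\epsilon)^{O(1)}$ be such that $1\le\|\ell_{i,j}\|\le\Gamma$ for all intervals, with probability $1-\epsilon/2$. For a large constant $C'$, put
$$\delta_0=2^{-\lceil C'\ln^2(N/\epsilon)\rceil},\qquad\delta_k=(23|S|^2\Gamma^2)^k\delta_0,\qquad\tau_k=16\Gamma^2\delta_k.$$
Apply Theorem 3.2 with accuracy $\delta_0$, and let $D$ be its size bound plus 2. Both events hold together with probability at least $1-\epsilon$.

*Accuracy of the stack.* We claim that a stored matrix of level $k$ is within $\delta_k$, in norm, of $\ell/\|\ell\|$ for its interval. At level 0 this only requires an accurate scaling.

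The product of two stored matrices of level $k$ is within $3\delta_k$ of a multiple of the merged likelihood. That multiple has norm at least $\Gamma^{-2}$. After scaling, $F$ is therefore within $7\Gamma^2\delta_k$ of $\ell/\|\ell\|$. By Theorem 3.2, each entry of $F$ has a fit with error at most $\tau_k/2$. Any fit within $\tau_k$ restores the claim at level $k+1$.

*Cost of a fit.* For an entry $f$ of $F$, we need polynomials $P,Q$ of size at most $D$ such that
$$Q(\theta)\ge1,\qquad|P(\theta)-f(\theta)Q(\theta)|\le\tau_kQ(\theta)\qquad\text{for all }\theta\in\Theta.$$
These constraints are linear in the coefficients of $P$ and $Q$. Doubling the numerator and denominator of the fit above satisfies them with slack. So the feasible set contains a ball of radius $2^{-D^{O(1)}}$, even after a slight tightening.

Since $d$ is fixed, a violated constraint can be found, to any polynomial number of bits, in time $D^{O(1)}$. The norm used in scaling is computed in the same way. The ellipsoid method [23] then finds a rational solution in time $D^{O(1)}$.

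The stack holds $O(\ln N)$ matrices. If a norm is too small or a fit is not found, the algorithm stops. Thus the resource bounds hold on every input.

*Accuracy of the belief.* The product of the stack, multiplied by a positive scalar, is within $\Gamma^{O(\ln N)}\delta_0$ of $\ell_{0,t}$. Let $n_0$ be the total prior count. For large $C'$, this error is at most $\epsilon(4N)^{-n_0}/8$.

The true parameter has $|b_0\ell_{0,t}(\theta^*)|=1$. On the set $(1-\frac1{4N})\theta^*+\frac1{4N}\Theta$, this quantity is at least $(1-\frac1{4N})^{2N}\ge1/2$. A change of variables shows that this set has prior mass at least $(4N)^{-n_0}$.

So the normalizing integral of the belief is at least $(4N)^{-n_0}/2$. The total variation error is therefore at most $\epsilon$. □

**Proof of Corollary 4.1.** For (a), the stack gives the likelihood, up to a scalar, with uniform error at most $\epsilon/8$ times its value at $\theta^*$. Maximize this rational function over $\Theta$, to relative accuracy $\epsilon/4$, by quantifier elimination and bisection.

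For (b), let $f_d$ be the unnormalized marginal density of $\theta$ under $\hat b_t$. Extend it by zero to $[0,1]^d$, and add a constant $2^{-D^{O(1)}}$ small enough to change the law by at most $\epsilon$. Define
$$f_{i-1}(x)=\sup_I\ |I|\inf_{u\in I}f_i(x,u),$$
where $I$ ranges over subintervals of $[0,1]$ and $|I|$ is the length.

Quantifier elimination gives each $f_i$ a description of size $D^{O(1)}$. So for fixed $x$ we can cut $[0,1]$, apart from finitely many points, into $n=D^{O(1)}$ intervals on which $f_i(x,\cdot)$ varies by at most a factor 2. Use the same $n$ for every $x$, allowing empty intervals.

Choose an interval uniformly and a point $u$ uniformly in it. Accept with probability $|I|f_i(x,u)/(2f_{i-1}(x))$, which is at most 1. The accepted point has subdensity $f_i(x,u)/(2nf_{i-1}(x))$, whose mass is at least $1/(2n)$.

Do this for $i=1,\dots,d$, restarting after any rejection. The product of the subdensities is proportional to $f_d$, and each attempt succeeds with probability at least $(2n)^{-d}$. Finally draw $s$ from $\hat b_t(\cdot\mid\theta)$, returning an arbitrary pair if this law is undefined. □

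**Proof of Corollary 5.1.** Embed the true model in the class with $w$ states. Apply Theorem 3.1(a) with $K=1$, $N=2^k$ and $\epsilon=2^{-k}$. Choose a point $\theta_U$ in each of the $k^{O(1)}$ sets of the cover. With probability $1-2^{-k}$, for all $t\le2^k$,
$$\sup_\theta|\ell_{0,t}(\theta)|\le2\sum_U|\ell_{0,t}(\theta_U)|+w^2.$$
The left side bounds the likelihood ratio for every initial law.

The sum on the right is a nonnegative supermartingale with initial value $k^{O(1)}$. With probability $1-k^{-2}$ it never exceeds $k^2$ times that value. The Borel–Cantelli lemma, applied over the ranges $2^{k-1}<t\le2^k$, completes the proof. □

## References

[1] S. Ross, B. Chaib-draa, and J. Pineau. Bayes-Adaptive POMDPs. Technical Report SOCS-TR-2007.6, McGill University, 2007. Shorter version in *NIPS*, 2007.

[2] M. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

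[3] Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. In *COLT*, 2024.

[4] S. Ross, J. Pineau, B. Chaib-draa, and P. Kreitmann. A Bayesian approach for learning and planning in partially observable Markov decision processes. *JMLR*, 12, 2011.

[5] S. Katt, F. A. Oliehoek, and C. Amato. Learning in POMDPs with Monte Carlo tree search. In *ICML*, 2017.

[6] R. C. Alamino and N. Caticha. Online learning in discrete hidden Markov models. arXiv:0708.2377, 2007.

[7] N. Kantas, A. Doucet, S. S. Singh, J. Maciejowski, and N. Chopin. On particle methods for parameter estimation in state-space models. *Statistical Science*, 30, 2015.

[8] N. Chopin, P. E. Jacob, and O. Papaspiliopoulos. SMC²: an efficient algorithm for sequential analysis of state space models. *JRSS B*, 75, 2013.

[9] O. Cappé. Online EM algorithm for hidden Markov models. *Journal of Computational and Graphical Statistics*, 20, 2011.

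[10] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

[11] Y. Erol, L. Li, B. Ramsundar, and S. Russell. The extended parameter filter. In *ICML*, 2013.

[12] J. Huggins, R. Adams, and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *NIPS*, 2017.

[13] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52, 2006.

[14] T. Kaijser. A limit theorem for partially observed Markov chains. *Annals of Probability*, 3, 1975.

[15] I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 4, 2008.

[16] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72, 1990.

[17] J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *CCC*, 2013.

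[18] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

[19] E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov models order estimation. *IEEE Transactions on Information Theory*, 49, 2003.

[20] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59, 2013.

[21] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[22] W. J. Cody, G. Meinardus, and R. S. Varga. Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *Journal of Approximation Theory*, 2, 1969.

[23] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
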